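# The Optimal Acceptance Rate Is One: Last-Passage Path Lengths for Locally Balanced Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal scaling theory for Metropolis-Hastings (M-H) samplers on $\{0,1\}^N$ fixes the number of flipped sites in advance. It recommends acceptance rates of 0.574 for locally balanced proposals (LBP) and 0.234 for random walk Metropolis (RWM). Both samplers pick their sites sequentially, so the number of flips could instead be read off the sequence of picks. We find the best way to do this on product targets, among all rules that are reversible along the path. For LBP with Barker weights, an asymptotically optimal rule flips sites up to the last time that the total proposal weight is near its starting value. The number of flips converges, after scaling, to the last zero of Brownian motion with parabolic drift. The expected jump distance is about 1.57 times that of the best fixed scale, and every optimal rule has acceptance rate tending to one. For RWM the solution is exact in every dimension: the optimal expected jump distance is the sum of the acceptance rates of all fixed scales, and it is attained without an M-H test.

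## 1 Introduction

Locally balanced proposals (Zanella, 2020; Grathwohl et al., 2021) select a site to flip with a weight determined by the resulting change in probability. The path auxiliary sampler of Sun et al. (2022a) draws $R$ sites without replacement, flips them all, and performs one M-H test against the reversed path.

Sun, Dai and Schuurmans (2022b) determined the best $R$ for product targets. It has order $N^{2/3}$ and gives acceptance rate 0.574. For RWM on nearly uniform targets they obtained 0.234. Even at these optimal scales, a large share of proposals is discarded.

The sequential draw produces more than one proposal, however, since every prefix of the drawn sequence defines a candidate. This suggests a question. *If the sampler may look at its own path before deciding how far to follow it, where should it stop, and how much can it gain?* The optimization is now over arbitrary functions of the path, and reversibility couples the choices made on different paths.

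We solve this problem for both samplers. For LBP there is a natural unit $n\asymp N^{2/3}$, in which the best fixed scale has expected jump distance (EJD) $0.391n$. Letting the scale depend on the current state does not improve this constant. Letting it depend on the path raises it to approximately $0.616n$ and no further. For RWM, let $a(R)$ be the acceptance rate at scale $R$. The best fixed scale achieves $\max_R R\,a(R)$, the largest rectangle under the acceptance curve. The best path-dependent rule achieves the whole area $\sum_R a(R)$, which is about 3.02 times larger in the regime where 0.234 applies.

Both results come from one observation. Track any function of the state along the path, and cut the path where that function is smallest. Reversal exchanges the two pieces, so in a reversible sampler they have the same mean length. Hence the EJD is at most twice the expected time to reach the minimum. For a suitable function, a last-passage rule attains this bound.

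## 2 Background

**Targets and paths.** The target is $\pi(x)=\prod_{j=1}^N\pi_j(x_j)$, with $\pi_j(1)=p_j\in(0,1)$. For LBP we use the Barker function $g(t)=t/(1+t)$, as in the main experiments of Sun et al. (2022b). The site weights are then
$$w_j(x)=\pi_j(1-x_j)\quad\text{(LBP)},\qquad w_j(x)=1\quad\text{(RWM)}.$$
Let $W(x)=\sum_j w_j(x)$. Drawing all sites without replacement, proportionally to these weights, gives an order $u=(u_1,\dots,u_N)$ with law
$$q(u\mid x)=\prod_{r=0}^{N-1}\frac{w_{u_{r+1}}(x)}{W_r},\qquad W_r=W(x)-\sum_{i\le r}w_{u_i}(x).$$
Write $x^r$ for $x$ with $u_1,\dots,u_r$ flipped, and put $\mu(x,u)=\pi(x)q(u\mid x)$.

**Reversing a prefix.** The map
$$\Theta_r(x,u)=\big(x^r,\ (u_r,\dots,u_1,u_{r+1},\dots,u_N)\big)$$
is an involution. Define $L_r$ by $\mu\circ\Theta_r=e^{L_r}\mu$. Unflipped sites keep their weights, so the factors of $q$ after draw $r$ cancel in this ratio. Thus $1\wedge e^{L_R}$ is the acceptance probability of the fixed-scale samplers LBP-$R$ and RWM-$R$.

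**Brownian motion with parabolic drift.** For a standard Brownian motion $B$, define
$$Y(t)=B(t)+t^2,\qquad V=\operatorname*{argmin}_{t\ge0}Y(t),\qquad G=\sup\{t:Y(t)\le0\}.$$
On bounded intervals the law of $Y$ is equivalent to Wiener measure, and $Y(t)\to\infty$. Hence $V$ is unique and $0<V<G<\infty$ almost surely.

## 3 Main Result

### 3.1 Problem Statement

A *path sampler* draws $u\sim q(\cdot\mid x)$, chooses $K\in\{0,\dots,N\}$ by an arbitrary randomized function of $(x,u)$, and moves to $x^K$. A rejection is recorded as $K=0$. The only requirement is balance along paths. When the current state $X$ has law $\pi$,
$$\mathbb P\big(X=x,\ u_{1:r}=(j_1,\dots,j_r),\ K=r\big)=\mathbb P\big(X=y,\ u_{1:r}=(j_r,\dots,j_1),\ K=r\big)\tag{1}$$
for all $x$, all $r\ge1$ and all distinct $j_1,\dots,j_r$, where $y$ is $x$ with these sites flipped. This makes the chain $\pi$-reversible. As in Sun et al. (2022b), we evaluate the EJD and the acceptance rate at stationarity:
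$$\rho=\mathbb E K,\qquad a=\mathbb P(K>0).$$

Let $k_r(x,u)=\mathbb P(K=r\mid x,u)$. By summing over $u_{r+1:N}$, we see that (1) holds whenever
$$(\mu k_r)\circ\Theta_r=\mu k_r\qquad\text{for all }r\ge1.\tag{2}$$
For example, one may propose length $r$ with any probability $s_r(x,u)$ and accept with probability $1\wedge\big(e^{L_r}(s_r\circ\Theta_r)/s_r\big)$. The class therefore contains fixed scales, state-dependent scales, stopping rules and rules that look ahead.

A path sampler is *committed* if $K\in\{0,R\}$, where $R$ is chosen from $x$ and independent randomness before $u$ is drawn.

We study the walk
$$S_r=\Psi(x^r)-\Psi(x),\qquad \Psi=W\ \text{ for LBP},\qquad \Psi=-\log\pi\ \text{ for RWM}.$$
In both cases $\Psi$ is a sum over sites. The walk $S'$ of $\Theta_r(x,u)$ is therefore
$$S'_j=S_{r-j}-S_r\quad(j\le r),\qquad S'_j=S_j-2S_r\quad(j\ge r).\tag{3}$$
In particular, $\Theta_r$ changes the sign of $S_r$ and preserves the gap
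$$\Delta_r=\min_{j>r}(S_j-S_r),\qquad \Delta_N=\infty.$$

### 3.2 Last-Passage Locally Balanced Proposal

For LBP, flipping site $j$ changes $W$ by $\xi_j=1-2w_j(x)$, so $S_r=\sum_{i\le r}\xi_{u_i}$. Define the last passage time
$$R(y)=\max\{r:S_r\le y\},$$
with $R(y)=0$ if the set is empty.

> **Algorithm 1: one step of last-passage LBP, with width $b>0$**
>
> 1. Draw $u\sim q(\cdot\mid x)$ and form the partial sums $S_0,\dots,S_N$.
> 2. Draw $U$ uniformly from $[-b,b]$ and set $R=R(U)$.
> 3. If $|U-2S_R|\le b$, move to $x^R$ with probability $1\wedge e^{L_R}$. In all other cases stay at $x$.

The order can be generated by sorting $N$ independent exponential variables with rates $w_j(x)$. The algorithm needs no weight evaluations beyond those of LBP-$R$.

### 3.3 Optimal Path Length for Locally Balanced Proposal

Fix $\epsilon\in(0,1/4)$. We use the class $\mathcal P_\epsilon$ of Sun et al. (2022b), defined by $\epsilon<p_j\wedge(1-p_j)<1/2-\epsilon$ for all $j$. Put $d_j=|1-2p_j|$ and
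$$m=\mathbb E_\pi W=2\sum_j p_j(1-p_j),\qquad \sigma^2=\frac2m\sum_jp_j(1-p_j)d_j^2,\qquad n=\Big(\frac{4m}{\sigma}\Big)^{2/3}.$$
Then $m\asymp N$, $\sigma\asymp1$ and $n\asymp N^{2/3}$. In the notation of that paper, $n=(2N/\lambda_1)^{2/3}$. Define
$$\kappa=2\,\mathbb EV,\qquad \kappa_0=\max_{t>0}2t\,\Phi(-t^{3/2})\approx0.391,$$
where $\Phi$ is the standard normal distribution function.

**Theorem 3.1.** *For LBP weights and any sequence of targets in $\mathcal P_\epsilon$, the following hold as $N\to\infty$.*

*(a) Uniformly over all path samplers, $\rho\le(\kappa+o(1))n$.*

*(b) Algorithm 1 is a path sampler for every $N$ and $b$. If $b\to\infty$ and $b=o(N^{1/3})$, then*
$$a\to1,\qquad K/n\Rightarrow G,\qquad \rho/n\to\mathbb EG=\kappa.$$

*(c) The largest EJD of a committed path sampler is $(\kappa_0+o(1))n$, and a fixed scale attains it asymptotically.*

The choice $b=N^{1/6}$ works for every target in the class, so Algorithm 1 reaches the optimum without tuning. The constant $\kappa$ can be expressed through the Airy function.

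**Proposition 3.2.** *Let*
$$\gamma(t)=\frac{2^{1/3}}{2\pi}\int_{-\infty}^{\infty}\frac{e^{-ist}}{\operatorname{Ai}(i2^{-1/3}s)}\,ds.$$
*Then $G$ has density $(8\pi t)^{-1/2}e^{t^3/6}\gamma(t)$ on $(0,\infty)$, and*
$$\kappa=\frac1{\sqrt{8\pi}}\int_0^\infty t^{1/2}e^{t^3/6}\gamma(t)\,dt\ \ge\ \frac{2^{4/3}\,\Gamma(5/6)}{3\sqrt\pi}>0.534 .$$

The inequality proves $\kappa/\kappa_0>1.36$. Numerical quadrature of the integral gives $\kappa\approx0.616$ and $\kappa/\kappa_0\approx1.57$.

**Corollary 3.3.** *Every sequence of path samplers with $\rho/n\to\kappa$ has $a\to1$.*

*Proof.* Let $V^-$ and $V^+$ be the first and last minimizers of $S$ on $\{0,\dots,N\}$. Lemmas 3.4 and 3.7 below give
$$\mathbb E[V^-+V^+;K=0]\le\mathbb E[V^-+V^+]-\rho=o(n).$$
Since $V^-/n\Rightarrow V$ and $V>0$ almost surely, $\mathbb P(K=0)\to0$. ∎

### 3.4 Proof of Theorem 3.1

The proof uses four lemmas, established in Appendix A. Let $v_r^-$ and $v_r^+$ be the first and last minimizers of $S$ on $\{0,\dots,r\}$, so that $V^\pm=v_N^\pm$. The first lemma holds for any target, any law of the order and any function $\Psi$.

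**Lemma 3.4.** *Under (1),*
$$\rho=\mathbb E[v_K^-+v_K^+]\le\mathbb E[V^-+V^+;K>0].$$
*Moreover, $v_K^\pm\le V^\pm$, with equality on the event $K\ge V^+$.*

The other three lemmas concern LBP on $\mathcal P_\epsilon$. The next one shows that the M-H test depends, to leading order, only on the length and endpoint of the walk.

**Lemma 3.5.** *For fixed $T$, uniformly in $x$, $u$ and $r\le Tn$,*
$$L_r=-\frac{(r+1)S_r}{2W(x)}+O\Big(\frac{r^2}{N^2}\max_{j\le r}|S_j|\Big).$$

Call $x$ *typical* if
$$|W(x)-m|\le N^{3/5}\quad\text{and}\quad\Big|\sum_jw_j(x)d_j^2-m\sigma^2\Big|\le N^{3/5}.$$
By Hoeffding's inequality, the other states have total probability at most $4e^{-2N^{1/5}}$. All lengths are at most $N$, so these states contribute $o(1)$ to the expectations below.

The next two lemmas are conditional on an arbitrary sequence of typical states. Their conclusions are therefore uniform over typical states, and they also hold at stationarity.

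**Lemma 3.6.** *The process $S_{\lfloor nt\rfloor}/(\sigma\sqrt n)$ converges weakly to $Y(t)$ in the uniform topology on bounded intervals. There are $C,c>0$, depending only on $\epsilon$, such that for large $N$ and all $t>0$,*
$$\mathbb P\big(R(\sigma\sqrt n)\ge tn\mid x\big)\le Ce^{-ct^3}.\tag{4}$$

**Lemma 3.7.** *Let $y_N=o(\sqrt n)$. Then $\min_rS_r<y_N$ with probability tending to one, $V^\pm/n\Rightarrow V$, and $R(y_N)/n\Rightarrow G$. These three rescaled times are uniformly integrable.*

**Part (a).** By Lemmas 3.4 and 3.7,
$$\rho\le\mathbb E[V^-+V^+]=(\kappa+o(1))n.$$
The middle expression does not depend on the sampler.

**Part (b).** For $r\ge1$, Algorithm 1 proposes $r$ exactly when $h=U-S_r$ lies in $[0,\Delta_r)$. For $h\ge0$, the conditions $|U|\le b$ and $|U-2S_r|\le b$ together say that $h\le b-|S_r|$. Hence
$$k_r=(1\wedge e^{L_r})\,\frac{\big(\min\{\Delta_r,\ b-|S_r|\}\big)_+}{2b}.$$
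The fraction is invariant under $\Theta_r$ by (3). So is $\mu\cdot(1\wedge e^{L_r})=\mu\wedge(\mu\circ\Theta_r)$. This proves (2).

Now suppose $b\to\infty$ and $b=o(N^{1/3})=o(\sqrt n)$. Since $R(-b)\le R\le R(b)$, Lemma 3.7 gives $R/n\Rightarrow G$ with uniform integrability.

With probability tending to one, we have $\min_r S_r<U$, $0<R<N$ and $|U|\le b-2$. On this event $R\ge V^+$ and
$$S_R\le U<S_{R+1}\le S_R+1.$$
It follows that $|S_R|\le b$ and $|U-2S_R|\le|U|+2\le b$. Lemmas 3.5 and 3.6 give
$$L_R=O_{\mathbb P}(bN^{-1/3})=o_{\mathbb P}(1).$$
Thus $K=R\ge V^+$ with probability tending to one. Consequently $a\to1$, $K/n\Rightarrow G$ and $\rho/n\to\mathbb EG$.

By Lemma 3.4 and uniform integrability, we also have $\rho/n\to2\mathbb EV$. Comparing the two limits gives $\mathbb EG=\kappa$.

**Part (c).** Reversal preserves $K$ and changes the sign of $S_K$. Therefore
$$\rho\le2\,\mathbb E[K;S_K\le0].\tag{5}$$
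For a committed sampler, $R$ and $u$ are independent given $x$, so
$$\rho\le\sup_{x\text{ typical}}\ \max_r\ 2r\,\mathbb P(S_r\le0\mid x)+o(1).$$
If $r/n\to t\in(0,\infty)$, the probability tends to $\Phi(-t^{3/2})$ by Lemma 3.6. The product is $o(n)$ if $r/n\to0$, and also if $r/n\to\infty$, by (4). This proves the upper bound.

For a fixed scale with $R/n\to t$, Lemmas 3.5 and 3.6 give
$$L_R\Rightarrow-2tY(t)\sim\mathcal N(-2t^3,4t^3).$$
Hence $a(R)\to2\Phi(-t^{3/2})$, which is Theorem 3.1 of Sun et al. (2022b) for these weights. The maximizing $t$ attains $\kappa_0$, at acceptance rate 0.574. ∎

### 3.5 Optimal Path Length for Random Walk Metropolis

For RWM the order is uniform, $S_r=\log(\pi(x)/\pi(x^r))$ and $L_r=-S_r$. Here it is best to measure the random level from the minimum of the walk.

> **Algorithm 2: one step of last-passage RWM**
>
> 1. Draw a uniform order $u$ and an independent $E\sim\operatorname{Exp}(1)$.
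> 2. Move to $x^K$, where $K=\max\{r:S_r\le\min_jS_j+E\}$.

In words, the sampler draws a uniform height below the most probable state on the path, and moves to the last state above that height.

**Theorem 3.8.** *For every $N$ and every product target, Algorithm 2 is a path sampler. It maximizes the EJD among all path samplers with uniform order, and*
$$\rho=\sum_{R=1}^Na(R),$$
*where $a(R)$ is the acceptance rate of RWM-$R$.*

To compare with the 0.234 rule, take the class $\mathcal P_\epsilon^{(\beta)}$ of Sun et al. (2022b), defined by $2\epsilon N^{-\beta}<d_j<(1-2\epsilon)N^{-\beta}$. Let
$$\lambda_2^2=2N^{2\beta-1}\sum_jd_j\log\frac{1+d_j}{1-d_j}.$$

**Corollary 3.9.** *Let $0<\beta<1/2$. On $\mathcal P_\epsilon^{(\beta)}$, Algorithm 2 has $\rho=(4+o(1))N^{2\beta}/\lambda_2^2$. The ratio of its EJD to that of the best fixed scale tends to*
$$\frac{4}{\max_{z>0}2z\,\Phi(-\sqrt z/2)}\approx3.02 .$$

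## 4 Speed of a Single Site

A larger EJD would be of little use if the sampler kept undoing its own moves. Sun et al. (2022b, Appendix B.1) motivate the EJD by the speed at which an individual site decorrelates. That interpretation remains valid for Algorithm 1.

**Proposition 4.1.** *Run either Algorithm 1, under the assumptions of Theorem 3.1(b), or LBP-$R$, with $R/n$ tending to a positive finite limit. Let $X^{(0)},X^{(1)},\dots$ be the stationary chain and $\rho$ its EJD. For any sequence of sites $j$ and any lags $k$ with $k\rho/m\to t<\infty$,*
$$\operatorname{Corr}\big(X_j^{(0)},X_j^{(k)}\big)\to e^{-t}.$$

Every site therefore decorrelates faster, by the factor $\kappa/\kappa_0$, than it does under the 0.574 rule.

## 5 Related Work

Optimal scaling on the hypercube goes back to Roberts (1998). The closest work is Sun et al. (2022b), whose targets, samplers and efficiency criterion we use. Sun et al. (2022a) allow a random path length drawn before the path. Theorem 3.1(c) shows that such randomization cannot improve the leading constant in our setting. In continuous spaces, Grazzi et al. (2026) derive scaling limits for randomized step sizes.

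Choosing a scale from the proposed trajectory is an established idea. Examples include the No-U-Turn sampler (Hoffman and Gelman, 2014), the apogee to apogee path sampler (Sherlock et al., 2023), autoMALA (Biron-Lattes et al., 2024) and GIST (Bou-Rabee et al., 2024). Condition (2) is an instance of the standard involution argument; see Andrieu et al. (2020). These works construct valid rules. We know of no earlier result that identifies the best rule among all those that are reversible along the path.

The probabilistic ingredients are classical. Aldous (1997) obtained Brownian motion with parabolic drift from a size-biased ordering, on the same $N^{2/3}$ scale, in his study of critical random graphs. Lemma 3.6 follows the same martingale approach. The function $\gamma$ is due to Groeneboom (1989). Algorithm 2 combines the random height of slice sampling (Neal, 2003) with the idea of splitting a walk at its minimum (Williams, 1974; Tanaka, 1989). Its EJD is evaluated with the equivalence principle of Sparre Andersen (1953).

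## 6 Discussion

On product targets, 0.574 is the optimal acceptance rate for LBP when the scale is fixed before the sites are drawn. When the path determines the scale, the optimal rate is one and the efficiency constant improves. The exponent $2/3$ does not change.

The exponent also survives if (1) is weakened to ordinary $\pi$-reversibility, which permits an M-H test that sums over all orders. Inequality (5) still holds in that case and gives
$$\rho\le2\,\mathbb ER(0)=(2\kappa+o(1))n.$$
We do not know the best constant for this larger class, nor for the smaller class of rules that never look ahead.

The results have three limitations. First, the exactness of both algorithms uses the product form, and Theorem 3.1 uses Barker weights. Only Lemma 3.4 is fully general. Second, Algorithm 1 changes $W$ by at most $b$ per step, so this one statistic moves slowly. Related conflicts between coordinates and collective statistics occur for Langevin samplers (Shkeir and Grafke, 2026). Replacing a small fixed fraction of the steps by LBP-$R$ steps restores moves of order $N^{1/3}$ in $W$, and loses at most that fraction of the EJD. Third, the analysis concerns stationarity. We make no claim about burn-in and report no simulations.

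## References

Aldous, D. (1997). Brownian excursions, critical random graphs and the multiplicative coalescent. *Annals of Probability* 25, 812–854.

Andrieu, C., Lee, A., and Livingstone, S. (2020). A general perspective on the Metropolis-Hastings kernel. arXiv:2012.14881.

Biron-Lattes, M., Surjanovic, N., Syed, S., Campbell, T., and Bouchard-Côté, A. (2024). autoMALA: Locally adaptive Metropolis-adjusted Langevin algorithm. *AISTATS*.

Bou-Rabee, N., Carpenter, B., and Marsden, M. (2024). GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Grathwohl, W., Swersky, K., Hashemi, M., Duvenaud, D., and Maddison, C. J. (2021). Oops I took a gradient: Scalable sampling for discrete distributions. *ICML*.

Grazzi, S., Livingstone, S., and Riou-Durand, L. (2026). On randomized step sizes in Metropolis-Hastings algorithms. arXiv:2601.19710.

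Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields* 81, 79–109.

Hoffman, M. D., and Gelman, A. (2014). The No-U-Turn sampler. *Journal of Machine Learning Research* 15, 1593–1623.

Neal, R. M. (2003). Slice sampling. *Annals of Statistics* 31, 705–767.

Roberts, G. O. (1998). Optimal Metropolis algorithms for product measures on the vertices of a hypercube. *Stochastics and Stochastic Reports* 62, 275–283.

Sherlock, C., Urbas, S., and Ludkin, M. (2023). The apogee to apogee path sampler. *Journal of Computational and Graphical Statistics* 32.

Shkeir, N., and Grafke, T. (2026). Optimal scaling and curvature correction for constrained MCMC on spheres. arXiv:2610.17946.

Sparre Andersen, E. (1953). On sums of symmetrically dependent random variables. *Skandinavisk Aktuarietidskrift* 36, 123–138.

Sun, H., Dai, H., Xia, W., and Ramamurthy, A. (2022a). Path auxiliary proposal for MCMC in discrete space. *ICLR*.

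Sun, H., Dai, H., and Schuurmans, D. (2022b). Optimal scaling for locally balanced proposals in discrete spaces. *NeurIPS*. arXiv:2209.08183.

Tanaka, H. (1989). Time reversal of random walks in one-dimension. *Tokyo Journal of Mathematics* 12, 159–174.

Williams, D. (1974). Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proceedings of the London Mathematical Society* 28, 738–768.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association* 115, 852–865.

## A Complete Proof

### A.1 Proof of Lemma 3.4

The quantity $D_r=v_r^-+v_r^+$ depends only on $(x,u_{1:r})$. The reversed prefix visits the same states in the opposite order, so its first and last minimizers are $r-v_r^+$ and $r-v_r^-$. By (1),
$$\mathbb E[D_r;K=r]=\mathbb E[2r-D_r;K=r].$$
Thus $\mathbb E[D_r;K=r]=r\,\mathbb P(K=r)$. Summing over $r$ gives $\rho=\mathbb ED_K$.

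Both $v_r^-$ and $v_r^+$ vanish at $r=0$, are nondecreasing in $r$, and are constant for $r\ge V^+$. The other claims follow. ∎

### A.2 Proof of Lemma 3.5

Write $W=W(x)$. The product $\pi_j(x_j)w_j(x)=p_j(1-p_j)$ does not depend on $x_j$. Hence
$$e^{L_r}=\prod_{j<r}W_j/W_j',$$
where $W_j'$ are the denominators of $q$ at $\Theta_r(x,u)$.

Since $w_i=(1-\xi_i)/2$, we have $2W_j=2W-j+S_j$. The reversed path starts with total weight $W+S_r$, so (3) gives $2W_j'=2W-j+S_r+S_{r-j}$. Therefore
$$L_r=\sum_{j=0}^{r-1}\log\frac{2W-j+S_j}{2W-j+S_r+S_{r-j}}.$$

We have $W\ge\epsilon N$ and $|S_j|\le j$. By the mean value theorem, the $j$th term equals
$$\frac{S_j-S_r-S_{r-j}}{2W}\,\big(1+O(r/N)\big).$$
The numerators sum to $-(r+1)S_r$, and each is at most $3\max_{j\le r}|S_j|$ in absolute value. ∎

### A.3 Proof of Lemma 3.6

Fix a typical $x$. Let $\mathcal F_r$ be generated by $u_{1:r}$, and put $Q_r=\sum_{i\le r}d_{u_i}^2$. We have $\xi_j^2=d_j^2$ and
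$$w_j\xi_j=2p_j(1-p_j)-w_j=\tfrac12(\xi_j-d_j^2).$$
Sum the middle expression over all sites, and subtract the last expression summed over the sites already drawn. This gives the exact drift
$$\delta_r:=\mathbb E[S_{r+1}-S_r\mid\mathcal F_r]=\frac{m-W(x)+\frac12(Q_r-S_r)}{W_r}.\tag{6}$$
Let $M_r=S_r-\sum_{j<r}\delta_j$. This is a martingale with increments bounded by 2. We will use $n^2/N\asymp\sqrt n$ and $N^{3/5}=o(n)$.

**Convergence.** Fix $T$. Uniformly for $r\le Tn$, typicality gives
$$W_r=m+O(n),\qquad\delta_r=O(n/N),\qquad \mathbb E[\xi_{u_{r+1}}^2\mid\mathcal F_r]=\frac{m\sigma^2+O(n)}{m+O(n)}=\sigma^2+o(1).$$
The martingale functional central limit theorem yields $M_{\lfloor nt\rfloor}/(\sigma\sqrt n)\Rightarrow B(t)$. With the bound on $\delta_r$, it also gives $\max_{r\le Tn}|S_r|=O_{\mathbb P}(\sqrt n)$.

The process $Q_r$ minus its compensator is a martingale with bounded increments. Hence $\max_{r\le Tn}|Q_r-\sigma^2r|=o_{\mathbb P}(n)$. Substituting in (6) and summing, we obtain
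$$\sum_{j<r}\delta_j=\frac{\sigma^2r^2}{4m}+o_{\mathbb P}(\sqrt n)=\sigma\sqrt n\,\Big(\frac rn\Big)^2+o_{\mathbb P}(\sqrt n),$$
uniformly for $r\le Tn$. This proves the convergence.

**Tail bound.** We have $Q_j\ge4\epsilon^2j$ and $W_j\le N$. For large $N$, (6) therefore gives
$$\delta_j\ge\frac{\epsilon^2j}{2N}\qquad\text{whenever } j\ge n\text{ and }S_j<2\epsilon^2j.$$
For $j<n$ the same lower bound holds up to an error $O(n/N)$. These errors sum to $O(\sqrt n)$.

Suppose $r\ge n$ and $S_r\le\sigma\sqrt n$. Let $i\le r$ be the last index with $S_i\ge2\epsilon^2i$. It exists because $0$ qualifies, and $i<r$ for large $N$. Using $S_{i+1}\ge S_i-1$ and the drift bound for $i<j<r$,
$$S_r\ge2\epsilon^2i+\frac{\epsilon^2(r^2-i^2)}{4N}+M_r-M_{i+1}-C\sqrt n\ \ge\ \frac{\epsilon^2r^2}{4N}-2\max_{j\le r}|M_j|-C\sqrt n.$$
So there is a constant $t_0$ such that $r\ge t_0n$ and $S_r\le\sigma\sqrt n$ imply
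$$\max_{j\le r}|M_j|\ge\frac{\epsilon^2r^2}{16N}.$$

For $t\ge t_0$, split the range $r\ge tn$ into blocks $[2^ktn,2^{k+1}tn)$. The maximal Azuma-Hoeffding inequality bounds the probability for block $k$ by $2\exp(-c\,8^kt^3)$, because $n^3\asymp N^2$. Summing over $k$ proves (4) for $t\ge t_0$. Enlarging $C$ covers smaller $t$. ∎

### A.4 Proof of Lemma 3.7

Almost surely, $Y$ takes negative values in every left neighborhood of $G$. Otherwise its minimum over some interval $[s,s']$ with positive rational endpoints would be exactly zero. For each such interval this has probability zero, since $Y(s)$ has a density and is independent of the later increments.

Fix $T$, and consider a realization with $G<T$. The path $Y$ has a unique minimizer, has a negative minimum, and is bounded away from zero on $[G+h,T]$ for each small $h>0$.

Take any functions converging to $Y$ uniformly on $[0,T]$ and any levels converging to $0$. Their first and last minimizers converge to $V$, and their minima eventually lie below the levels. Their last passage times in $[0,T]$ converge to $G$.

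For large $N$, both $V^\pm$ and $R(y_N)$ are at most $R(\sigma\sqrt n)$. By (4), restricting the walk to $[0,Tn]$ changes these times with probability at most $Ce^{-cT^3}$. Apply Lemma 3.6 with the Skorokhod representation, and then let $T\to\infty$. Uniform integrability also follows from (4). ∎

### A.5 Proof of Proposition 3.2

For $y>0$, let
$$\psi(t,y)=\mathbb P\big(y+B(s)+2ts+s^2>0\text{ for all }s\ge0\big),$$
and set $\psi(t,y)=0$ for $y\le0$. By the Markov property, $\mathbb P(G\le t)=\mathbb E\psi(t,Y(t))$.

On $y>0$, the function $\psi$ is a bounded solution of $\psi_t+2t\psi_y+\frac12\psi_{yy}=0$ with zero boundary values. It is therefore smooth up to $y=0$. Put $\eta(t)=\psi_y(t,0+)$. We use the following result of Groeneboom (1989, Section 3):
$$\eta(t)=e^{2t^3/3}\gamma(t).$$

Let $\ell$ be the local time of $Y$ at zero. Apply Tanaka's formula to $\eta(t)y_+$. Apply Itô's formula to the remainder $\psi-\eta(t)y_+$, which is $C^1$ with a locally bounded, piecewise continuous second $y$-derivative. Together they show that
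$$\psi(t,Y(t))-\frac12\int_0^t\eta(s)\,d\ell_s$$
is a local martingale started at zero.

The measure $\mathbb E\,d\ell_s$ has density equal to that of $Y(s)$ at zero. Since $\psi$ is bounded, localization and monotone convergence give
$$\mathbb P(G\le t)=\frac12\int_0^t\eta(s)\,\frac{e^{-s^3/2}}{\sqrt{2\pi s}}\,ds.$$
This is the stated density, and $\kappa=\mathbb EG$ by Theorem 3.1(b).

Dropping the term $s^2$ in the definition of $\psi$ gives $\psi(t,y)\ge1-e^{-4ty}$ for $t>0$. Hence $\eta(t)\ge4t$, and
$$\kappa\ge\frac2{\sqrt{2\pi}}\int_0^\infty t^{3/2}e^{-t^3/2}\,dt=\frac{2^{4/3}\Gamma(5/6)}{3\sqrt\pi}.\qquad∎$$

### A.6 Proof of Theorem 3.8

**Balance.** Write $\underline S=\min_jS_j$. Algorithm 2 chooses $r$ exactly when $S_r\le\underline S+E<S_r+\Delta_r$. Thus
$$k_r=e^{\underline S-S_r}\,(1-e^{-\Delta_r})_+ .$$
If $\Delta_r\le0$, both sides of (2) vanish.

If $\Delta_r>0$, both $S$ and $S'$ attain their minima in $\{0,\dots,r\}$. By (3), $\underline S'=\underline S-S_r$ and $S_r'=-S_r$. Hence $k_r\circ\Theta_r=e^{S_r}k_r$. Since $\mu\circ\Theta_r=e^{-S_r}\mu$, condition (2) holds.

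**Optimality.** We always have $K\ge V^+$. By Lemma 3.4, $\rho=\mathbb E[V^-+V^+]$, and no path sampler has a larger EJD.

**Value.** We use Sparre Andersen's equivalence principle (see Feller, 1971, Section XII.8). For a walk whose increments are a uniformly random permutation of $N$ fixed real numbers, it states that
$$V^-\overset d=\#\{1\le r\le N:S_r<0\},\qquad V^+\overset d=\#\{1\le r\le N:S_r\le0\}.$$
Given $x$, our walk has this form. Therefore
$$\rho=\sum_{r=1}^N\big(\mathbb P(S_r<0)+\mathbb P(S_r\le0)\big).$$
The change of variables $\Theta_r$ gives $\mathbb E[e^{-S_r};S_r>0]=\mathbb P(S_r<0)$. So the $r$th summand equals $\mathbb E[1\wedge e^{-S_r}]=a(r)$. ∎

### A.7 Proof of Corollary 3.9

The sequence $\lambda_2$ is bounded away from zero and infinity, so we may pass to a subsequence on which it converges. Put $\theta_j=\log\frac{1+d_j}{1-d_j}$.

Given $u$, the increments of $S$ are independent. The increment at site $j$ has size $\theta_j=O(N^{-\beta})$, mean $d_j\theta_j$, and variance $(1-d_j^2)\theta_j^2=(2+o(1))d_j\theta_j$.

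Suppose $RN^{-2\beta}\to l>0$. The law of large numbers for the sampled sites and Lindeberg's theorem give $S_R\Rightarrow\mathcal N(\lambda_2^2l/2,\lambda_2^2l)$. Hence $a(R)\to2\Phi(-\lambda_2\sqrt l/2)$, as in Theorem 3.8 of Sun et al. (2022b).

For every $R$,
$$a(R)\le\mathbb Ee^{-S_R/2}=\mathbb E\prod_{i\le R}\sqrt{1-d_{u_i}^2}\le\exp(-2\epsilon^2RN^{-2\beta}).$$
By dominated convergence,
$$N^{-2\beta}\sum_Ra(R)\to\int_0^\infty2\Phi(-\lambda_2\sqrt l/2)\,dl=\frac4{\lambda_2^2}.$$
The same limit and bound give $N^{-2\beta}\max_RR\,a(R)\to\lambda_2^{-2}\max_z2z\Phi(-\sqrt z/2)$. The last maximum is approximately $1.326$. ∎

### A.8 Proof of Proposition 4.1

Let $f_j(x)$ be the probability that one step from $x$ flips site $j$. We first show that
$$\mathbb E_\pi\big|f_j-w_j\rho/m\big|=o(n/N).\tag{7}$$

Use tildes for the target, order and walk with site $j$ deleted. We may assume that $x$ with site $j$ deleted is typical for the reduced target, since the other states have negligible probability. Let $J$ be the number of sites drawn before $j$.

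The product formula for $q$ shows that $\tilde u$ has the LBP law for the reduced target, and that
$$\mathbb P(J<r\mid x,\tilde u)=1-\prod_{i=0}^{r-1}\frac{\tilde W_i}{\tilde W_i+w_j}.\tag{8}$$
This is $(1+o(1))w_jr/m$ uniformly for $r\le Tn$. It is at most $Cr/N$ for all $r$, because $\tilde W_i\ge\epsilon(N-1-i)$.

For Algorithm 1, put $R_*=\tilde R(U-\xi_j)$. We have $S_r=\tilde S_{r-1}+\xi_j$ for $r>J$. So site $j$ is proposed exactly when the set defining $R_*$ is nonempty and $J\le R_*$. In that case $R=R_*+1$.

By Lemma 3.7, this set is nonempty with probability tending to one, and $R_*/n\Rightarrow G$ with uniform integrability. Equation (8) then shows that $j$ is proposed with probability $(\kappa+o(1))w_jn/m$.

Next consider the event
$$R_*\le Tn,\qquad \max_{r\le Tn}|\tilde S_r|\le T^3\sqrt n,\qquad |U|\le b-2,$$
which is determined by $(\tilde u,U)$. On it, the estimates in the proof of Theorem 3.1(b) show that a proposal containing $j$ is accepted with probability $1-o(1)$, uniformly in $J$.

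The complement of this event has probability tending to zero as $N\to\infty$ and then $T\to\infty$. By the bound $C(R_*+1)/N$ from (8) and uniform integrability, its contribution is negligible on the scale $n/N$. This proves (7) for Algorithm 1.

For LBP-$R$, site $j$ is proposed exactly when $J<R$. Lemmas 3.5 and 3.6 give $L_R=\tilde L_R+o_{\mathbb P}(1)$, uniformly in $J$. Hence $f_j=(1+o(1))w_jR\,a(R)/m$, and (7) follows again.

Finally, let $\chi(x)=x_j-p_j$, and note that $(1-2x_j)w_j(x)=-\chi(x)$. The conditional mean increment of $\chi$ is $(1-2x_j)f_j(x)$. By (7) and stationarity, the covariances $c_k=\mathbb E[\chi(X^{(0)})\chi(X^{(k)})]$ satisfy
$$c_{k+1}=(1-\rho/m)\,c_k+o(n/N),$$
uniformly in $k$. Iterating for $k=O(N/n)$ steps gives $c_k=(1-\rho/m)^kc_0+o(1)$. Since $c_0\ge\epsilon(1-\epsilon)$, the result follows. ∎
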